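# Approximation of cone-convex mappings through scalar convex functions: exact worst-case errors for symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper measures how much of convexity with respect to a cone is accounted for by scalar convexity. Call a mapping *elementary* if it is an affine mapping plus finitely many convex functions, each multiplied by a fixed element of the cone. Consider the mappings into the real symmetric matrices of order $m$ which are convex in the semidefinite order and lie between $0$ and $I$ on a compact convex set, of any finite dimension. We prove that the largest possible uniform distance on that set, in operator norm, from such a mapping to the elementary ones is exactly $\min\{m-1,3\}/6$. In particular, for $m\ge4$ there is a quadratic mapping of twelve variables which no elementary mapping approximates better than the constant $I/2$. In the Frobenius norm the worst-case error is at most $\frac{m}{m+4}\cdot\frac{\sqrt m}{2}$, with equality when $4$ divides $m$. We also find the exact worst-case error, in the order unit norm, for every symmetric cone.

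**Key words:** Cone-convex mappings, semidefinite order, best approximation, symmetric cones, beta distributions.

## 1. Introduction

We are concerned with $K$-convex mappings, that is, mappings $f:\mathbb R^n\to V$ such that $f(\lambda x+(1-\lambda)y)\preceq\lambda f(x)+(1-\lambda)f(y)$ for all $x,y$ and all $\lambda\in[0,1]$, where $\preceq$ is the order defined by a closed convex cone $K\subset V$. When $K$ is the cone $S^m_+$ of positive semidefinite matrices they are called psd-convex. Graña Drummond and Iusem begin their study of these mappings (Example 1 of [4]) with the family

$$g(x)=g_0(x)+\sum_{i=1}^r g_i(x)z_i,\tag{1}$$

where $g_0:\mathbb R^n\to V$ is affine, $g_1,\dots,g_r:\mathbb R^n\to\mathbb R$ are convex and $z_1,\dots,z_r\in K$. We call these mappings *elementary*. For the nonnegative orthant there are no other $K$-convex mappings. We ask how far an arbitrary $K$-convex mapping can be from this family, with no restriction on $r$, on the $g_i$'s, or on the way in which they are chosen.

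Section 2 defines the worst-case error, normalized so that a constant mapping always achieves $1/2$. Section 3 contains our main tool, an inequality between two mean values which every elementary psd-convex mapping satisfies and which $X\mapsto XX^t$ violates. In Section 4 we deduce that the worst-case error for $S^m_+$, in operator norm, is $1/6$ for $m=2$, $1/3$ for $m=3$ and $1/2$ for all $m\ge4$. Thus, from order four on, the whole family (1) gives no better guarantee than a constant. We also obtain the exact value in the Frobenius norm when $4$ divides $m$. In Section 5 we show that for an irreducible symmetric cone of rank $m$ and Peirce constant $a$ the worst-case error in the order unit norm is

$$\frac12\min\Big\{1,\frac{(m-1)a}{a+2}\Big\}.$$

The mere fact that elementary mappings need not be dense follows from known results. Suppose that $x\mapsto T(xx^t)$, with $T$ linear and positive, is a uniform limit of elementary mappings on a ball. Integrating second derivatives against a nonnegative test function shows that $T$ is a sum of positive maps of rank one. By Corollary 1 of Aubrun, Lami, Palazuelos and Plávala [1], some $T$ fails this test whenever $n\ge2$ and $K$ is proper and not simplicial. Other differences between psd-convexity and scalar convexity, concerning subdifferentials, are exhibited in [2]. We know of no earlier determination of the approximation error.

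The closest quantitative results concern linear maps. Sums of positive maps of rank one are known in quantum information as entanglement breaking [7], and it follows from [6] that, for complex matrices of order at least two, $A\mapsto A+c\operatorname{tr}[A]I$ is of this kind exactly when $c\ge1$. Our upper bounds use standard analogues of that decomposition, for which we claim no novelty. Averaging over the orthogonal group and beta distributions were used in [5] to find the sharp constant in the matrix cube problem, and we use both tools too. What is new here is the matching lower bounds, which hold against arbitrary nonlinear functions $g_i$.

## 2. Elementary K-convex mappings

Throughout, $V$ is a finite dimensional real vector space, $K\subset V$ is a closed convex cone containing no line, and $e$ is an interior point of $K$. The *order unit norm* is
$$\|z\|_e=\min\{\tau\ge0:\ -\tau e\preceq z\preceq\tau e\}.$$
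For $K=S^m_+$ and $e=I$ it is the operator norm. Euclidean norms of vectors are written $|\cdot|$.

Composing a $K$-convex mapping with a linear functional which is nonnegative on $K$ gives a convex function (Proposition 2 of [4]). Such functionals span the dual of $V$, so $K$-convex mappings are continuous.

We call a pair $(f,\Omega)$ *admissible* if, for some $n$, the mapping $f:\mathbb R^n\to V$ is $K$-convex, $\Omega\subset\mathbb R^n$ is nonempty, compact and convex, and $0\preceq f(x)\preceq e$ on $\Omega$. Define

$$\operatorname{err}(f,\Omega)=\inf_{g\ \text{elementary}}\ \max_{x\in\Omega}\|f(x)-g(x)\|_e,\qquad \delta(K,e)=\sup_{(f,\Omega)\ \text{admissible}}\operatorname{err}(f,\Omega).\tag{2}$$

We start with the trivial bound and two situations in which there is no error.

**Proposition 1.** *Let $(f,\Omega)$ be admissible. Then $\operatorname{err}(f,\Omega)\le1/2$. If $K$ is generated by a basis of $V$, or if $n=1$, then $\operatorname{err}(f,\Omega)=0$.*

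*Proof.* The constant $e/2$ gives the first assertion. If $K$ is generated by a basis, the coordinates of $f$ in that basis are convex, so $f$ is elementary. If $n=1$, interpolate $f$ linearly between nodes $x_0<\dots<x_r$, and let $y_i$ be the slope on $[x_{i-1},x_i]$. By $K$-convexity $y_{i+1}-y_i\in K$. The interpolant is an affine mapping plus $\sum_{i=1}^{r-1}\max\{0,x-x_i\}(y_{i+1}-y_i)$, so it is elementary. It converges uniformly to $f$ on $\Omega$ as the nodes are refined. □

The next two results transfer bounds from one cone to another.

**Proposition 2.** *Let $(V',K',e')$ be a second triple as above. Let $J:V'\to V$ and $T:V\to V'$ be linear, with $J(K')\subset K$, $T(K)\subset K'$, $TJ=\mathrm{id}$, $Je'\preceq e$ and $Te\preceq e'$. If $(f,\Omega)$ is admissible for $(K',e')$, then $(Jf,\Omega)$ is admissible for $(K,e)$ and $\operatorname{err}(Jf,\Omega)=\operatorname{err}(f,\Omega)$. In particular $\delta(K',e')\le\delta(K,e)$.*

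*Proof.* Both $J$ and $T$ preserve the orders, so they preserve cone-convexity and the form (1). Also $0\preceq Jf\preceq Je'\preceq e$ on $\Omega$. If $\pm z\preceq\tau e$ then $\pm Tz\preceq\tau e'$, so $T$ does not increase norms, and the same holds for $J$. Hence an approximation $g$ of $Jf$ gives the approximation $Tg$ of $f$, and an approximation $g'$ of $f$ gives the approximation $Jg'$ of $Jf$, in both cases with no larger error. □

**Proposition 3.** $\delta\big(K_1\times K_2,(e_1,e_2)\big)=\max\{\delta(K_1,e_1),\delta(K_2,e_2)\}$.

*Proof.* The norm of the product is the maximum of the two norms, and a pair of elementary mappings is elementary. This gives "$\le$". For "$\ge$", apply Proposition 2 to the inclusion of each factor and the projection onto it. □

## 3. A mean value inequality for elementary psd-convex mappings

Let $\mathbb E$ denote expectation. For $\alpha,\beta>0$, let $B(\alpha,\beta)$ be the beta distribution on $[0,1]$, and let $B(\alpha,0)$ be the unit mass at $1$. In both cases the moment of order $p$ is $(\alpha)_p/(\alpha+\beta)_p$, where $(\alpha)_p=\alpha(\alpha+1)\cdots(\alpha+p-1)$. We need the following form of the classical rule for products of beta variables.

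**Proposition 4.** *Let $a>0$ and $1\le k\le l<m$, with $a(l-k)\le2$. For $j\in\{k,l\}$ let $t_j$ have distribution $B\big(aj/2,a(m-j)/2\big)$. Let $\rho$ be independent of $t_k$, with*

$$\rho\sim B\Big(\frac{al}2,\ 1-\frac{a(l-k)}2\Big),\qquad\text{so that}\qquad \mathbb E\rho=\frac{al}{ak+2}.\tag{3}$$

*Then, for every continuous $\omega:[0,1]\to\mathbb R$,*

$$\frac1k\,\mathbb E\big[t_k\,\omega(\rho t_k)\big]=\frac1{m-l}\,\mathbb E\big[(1-t_l)\,\omega(t_l)\big].\tag{4}$$

*Proof.* By the Weierstrass theorem it suffices to take $\omega(t)=t^p$ with $p=0,1,2,\dots$. The left hand side is then
$$\frac1k\cdot\frac{(ak/2)_{p+1}}{(am/2)_{p+1}}\cdot\frac{(al/2)_p}{(ak/2+1)_p}=\frac a2\cdot\frac{(al/2)_p}{(am/2)_{p+1}},$$
and the right hand side is
$$\frac1{m-l}\left[\frac{(al/2)_p}{(am/2)_p}-\frac{(al/2)_{p+1}}{(am/2)_{p+1}}\right]=\frac a2\cdot\frac{(al/2)_p}{(am/2)_{p+1}}.$$
□

Complex matrices will be needed in Section 5, so we treat both fields together. In the rest of this section $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $a=\dim_{\mathbb R}\mathbb F$. The space $V$ consists of the Hermitian matrices of order $m\ge2$ over $\mathbb F$, $K$ is the positive semidefinite cone, and $e=I$. "Unitary" means orthogonal when $\mathbb F=\mathbb R$.

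Regard $\mathbb F^{m\times s}$ as a real vector space, and define on it

$$f_{m,s}(X)=XX^*,\qquad \Omega_{m,s}=\{X:\ XX^*\preceq I\}.\tag{5}$$

Since $u^*f_{m,s}(X)u=|X^*u|^2$ is convex in $X$ for every $u$, this pair is admissible. We will use the standard fact that two matrices of the same size with $XX^*=YY^*$ satisfy $Y=XQ$ for some unitary $Q$.

For $1\le j\le\min\{s,m-1\}$, let $M_j\subset\Omega_{m,s}$ be the set of those $X$ for which $XX^*$ is an orthogonal projection of rank $j$.

**Lemma 1.** *Let $1\le k\le l\le\min\{s,m-1\}$. Fix a unit vector $u\in\mathbb F^m$ and write $t(X)=|X^*u|^2$. Let $\varphi:\mathbb F^{m\times s}\to\mathbb R$ be convex, and assume that $\varphi(UXQ)=\varphi(X)$ for all $X$ and all unitary $U,Q$ with $Uu=u$. Then there is a continuous $\omega:[0,1]\to\mathbb R$ such that, whenever $0<t(X)<1$,*

*i) $\varphi(X)=\omega(t(X))$ if $X\in M_l$,*

*ii) $\varphi(\sqrt\rho\,X)\le\omega(\rho\,t(X))$ if $X\in M_k$ and $\rho\in[0,1]$.*

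*Proof.* Take an orthonormal basis $b^1=u,b^2,\dots,b^m$. For real $\alpha,\beta_1,\dots,\beta_l$, let $D(\alpha,\beta_1,\dots,\beta_l)$ be the $m\times s$ matrix with columns
$$\alpha b^1+\beta_1b^2,\quad \beta_2b^3,\quad\dots,\quad\beta_lb^{l+1},\quad0,\ \dots,\ 0,$$
and let $\chi=\varphi\circ D$. The function $\chi$ is convex. It is even in each $\beta_i$, because the reflection which reverses $b^{i+1}$ fixes $u$. Hence $\chi$ is nondecreasing in each $|\beta_i|$. Define
$$\omega(t)=\chi\big(\sqrt t,\sqrt{1-t},1,\dots,1\big).$$

Take $X\in M_j$ with $j\le l$ and $t=t(X)\in(0,1)$, and let $P=XX^*$. The unit vector $v^1=Pu/\sqrt t$ satisfies $u^*v^1=\sqrt t$. Thus $v^1=\sqrt t\,u+\sqrt{1-t}\,w$ for a unit vector $w\perp u$.

Complete $v^1$ to an orthonormal basis $v^1,\dots,v^j$ of the range of $P$. For $i\ge2$ we have $u^*v^i=(Pu)^*v^i=0$, and hence also $w^*v^i=0$. So $u,w,v^2,\dots,v^j$ are orthonormal, and some unitary $U$ sends them to $b^1,\dots,b^{j+1}$. Then $Uu=u$, and $UPU^*=D_0D_0^*$ for
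$$D_0=D\big(\sqrt t,\sqrt{1-t},\underbrace{1,\dots,1}_{j-1},0,\dots,0\big).$$
It follows that $UXQ=D_0$ for some unitary $Q$.

For $j=l$ this gives (i). For $j=k$ it gives
$$\varphi(\sqrt\rho\,X)=\chi\big(\sqrt{\rho t},\sqrt{\rho-\rho t},\sqrt\rho,\dots,\sqrt\rho,0,\dots,0\big)\le\omega(\rho t),$$
by the monotonicity of $\chi$. □

By the singular value decomposition, $M_j$ is a single orbit of the action $X\mapsto UXQ$ of the two unitary groups. Let $X_j$ be a random element of $M_j$ with the invariant distribution, and let $P_j=X_jX_j^*$. For a unit vector $u$, the variable $u^*P_ju$ is distributed as the squared norm of the first $j$ coordinates of a uniform unit vector in $\mathbb F^m$. Therefore

$$u^*P_ju\sim B\big(aj/2,\ a(m-j)/2\big),\qquad \mathbb EP_j=\frac jmI.\tag{6}$$

The following theorem compares an elementary mapping on the range of $P_k$ with the same mapping on the kernel of $P_l$.

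**Theorem 1.** *Let $1\le k\le l\le\min\{s,m-1\}$, with $a(l-k)\le2$. Let $\rho$ be distributed as in (3), independently of $X_k$. Then every elementary $g:\mathbb F^{m\times s}\to V$ satisfies*

$$\frac1k\,\mathbb E\operatorname{tr}\big[P_k\,g(\sqrt\rho\,X_k)\big]\le\frac1{m-l}\,\mathbb E\operatorname{tr}\big[(I-P_l)\,g(X_l)\big].\tag{7}$$

*Consequently,*

$$\operatorname{err}(f_{m,s},\Omega_{m,s})\ge\frac{al}{2(ak+2)}.\tag{8}$$

*Proof.* Both sides of (7) are linear in $g$. By the spectral decomposition of the $z_i$'s in (1), it suffices to consider constant mappings, linear mappings, and mappings $\varphi(X)uu^*$ with $\varphi$ convex and $|u|=1$.

If $g$ is a constant $z$, both sides equal $\operatorname{tr}[z]/m$ by (6). If $g$ is linear, both sides vanish, since the change $X_j\mapsto-X_j$ preserves $P_j$ and the distribution of $X_j$.

Let $g(X)=\varphi(X)uu^*$ and $t_j=u^*P_ju=|X_j^*u|^2$. Then (7) becomes

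$$\frac1k\,\mathbb E\big[t_k\,\varphi(\sqrt\rho\,X_k)\big]\le\frac1{m-l}\,\mathbb E\big[(1-t_l)\,\varphi(X_l)\big].\tag{9}$$

The transformations $X\mapsto UXQ$, with $U,Q$ unitary and $Uu=u$, form a compact group. They preserve $|X^*u|$ and the distribution of each $X_j$. So neither side of (9) changes when $\varphi$ is replaced by its average over this group, which is again convex. We may therefore assume that Lemma 1 applies to $\varphi$.

By (6), $0<t_j<1$ with probability one. Lemma 1 then shows that the left hand side of (9) is at most that of (4), while the right hand sides of (9) and (4) are equal. Hence (9) follows from (6) and Proposition 4, and (7) is proved.

Suppose now that $g$ is elementary and $\|g-f_{m,s}\|_I\le\varepsilon$ on $\Omega_{m,s}$. We have $f_{m,s}(\sqrt\rho X_k)=\rho P_k$ and $f_{m,s}(X_l)=P_l$. So the left hand side of (7) is at least $\mathbb E\rho-\varepsilon$, and the right hand side is at most $\varepsilon$. Thus $2\varepsilon\ge\mathbb E\rho$, which is (8). □

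## 4. Best approximation of psd-convex mappings

In this section all matrices are real, $V=S^m$ is the space of symmetric matrices of order $m$, $K=S^m_+$ and $e=I$. The upper bounds come from a standard fourth moment identity.

**Proposition 5.** *If $f:\mathbb R^n\to S^m$ is psd-convex, then $2f+\operatorname{tr}[f]I$ is elementary.*

*Proof.* Let $\xi\in\mathbb R^m$ have independent coordinates, equal to $0,\sqrt3,-\sqrt3$ with probabilities $2/3,1/6,1/6$. Each coordinate has vanishing odd moments, second moment $1$ and fourth moment $3$. Computing entrywise, we get $\mathbb E[(\xi^tA\xi)\,\xi\xi^t]=2A+\operatorname{tr}[A]I$ for all $A\in S^m$. Take $A=f(x)$. The expectation is a finite sum, each function $\xi^tf(\cdot)\xi$ is convex, and $\xi\xi^t\succeq0$. □

We can now determine the worst-case error, together with its dependence on the rank of the values.

**Theorem 2.** *Let $m\ge2$, $s\ge1$ and $l=\min\{s,m-1,3\}$.*

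*i) If $(f,\Omega)$ is admissible and $f(x)$ has rank at most $s$ for all $x\in\Omega$, then some elementary $g$ satisfies $\|f-g\|_I\le l/6$ on $\Omega$.*

*ii) $\operatorname{err}(f_{m,s},\Omega_{m,s})=l/6$.*

*iii) It holds that*
$$\delta(S^m_+,I)=\frac{\min\{m-1,3\}}6.$$
*The supremum in (2) is attained by a quadratic mapping of $2$ variables if $m=2$, of $6$ variables if $m=3$, and of $12$ variables if $m\ge4$.*

*Proof.* i) If $l=3$, take $g=I/2$. Otherwise $l=\min\{s,m-1\}$, and we take

$$g=\frac13\big(2f+\operatorname{tr}[f]I\big)-\frac l6I,\tag{10}$$

which is elementary by Proposition 5. Then $g-f=\frac13(\operatorname{tr}[f]I-f)-\frac l6I$. For $x\in\Omega$, each eigenvalue of $\operatorname{tr}[f(x)]I-f(x)$ is a sum of $m-1$ eigenvalues of $f(x)$. These lie in $[0,1]$ and at most $s$ of them are nonzero, so the sum lies in $[0,l]$. Hence the eigenvalues of $g(x)-f(x)$ lie in $[-l/6,l/6]$.

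ii) The upper bound follows from (i). The lower bound is (8) with $a=k=1$, which applies because $l-1\le2$.

iii) The upper bound is (i) with $s=m$. By (ii), it is attained by $f_{m,m-1}$ for $m=2,3,4$. For $m>4$, apply Proposition 2 to $f_{4,3}$, with $J$ bordering a matrix of order four with zeros and $T$ extracting the leading block. □

**Example 1.** Take $f(X)=XX^t$ on $\Omega_{4,3}$. The numbers $u^tf(X)u$, with $|u|=1$, fill the interval $[0,1]$. No elementary mapping can even keep the two extreme values in strict order. Indeed, for $k=1$ and $l=3$ we have $\rho=1$, and both $P_1$ and $I-P_3$ have rank one. So, for every elementary $g$, (7) provides $X,Y\in\Omega_{4,3}$ and unit vectors $v,w$ such that
$$v^tf(X)v=1,\qquad w^tf(Y)w=0,\qquad v^tg(X)v\le w^tg(Y)w.$$
In particular, if $g\preceq f\preceq g+\gamma I$ on $\Omega_{4,3}$, then $\gamma\ge1$. The zero mapping is therefore a best elementary minorant of $f$ on this set.

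A large error in operator norm could be due to a single eigenvalue. The next theorem shows that the obstruction persists in the Frobenius norm $\|\cdot\|_F$, in which the constant $I/2$ guarantees the error $\sqrt m/2$.

**Theorem 3.** *Let $c_m=\dfrac m{m+4}\cdot\dfrac{\sqrt m}2$.*

*i) For every admissible pair $(f,\Omega)$ there is an elementary $g$ with $\|f-g\|_F\le c_m$ on $\Omega$.*

*ii) If $4$ divides $m$ and $s=3m/4$, then every elementary $g$ satisfies*
$$\max_{X\in\Omega_{m,s}}\|XX^t-g(X)\|_F\ge c_m.$$

*Proof.* i) By Proposition 5, the mapping
$$g=\frac2{m+4}\big(2f+\operatorname{tr}[f]I\big)-\frac m{2(m+4)}I$$
is elementary. With $H=f-I/2$ we have
$$g-f=\frac m{m+4}\Big(\frac2m\operatorname{tr}[H]I-H\Big).$$
The matrix in parentheses is the orthogonal reflection of $H$ about the line spanned by $I$. Its norm is therefore $\|H\|_F$, which is at most $\sqrt m/2$ on $\Omega$.

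ii) Write $m=4j$, and let $\varepsilon$ be the maximum in the statement. For $0\le i\le j$, let $k_i=j+2i$, so that $1\le k_i\le3j=\min\{s,m-1\}$. Define
$$\mu_i=\frac1{k_i}\mathbb E\operatorname{tr}\big[P_{k_i}g(X_{k_i})\big],\qquad \nu_i=\frac1{m-k_i}\mathbb E\operatorname{tr}\big[(I-P_{k_i})g(X_{k_i})\big].$$
Applying (7) with $k=k_i$ and $l=k_i+2$, so that $\rho=1$, we get

$$\mu_i\le\nu_{i+1}\qquad(0\le i<j).\tag{11}$$

Let $\alpha_i=(j-i)k_i$, $\beta_i=i(m-k_i)$ and $W_i=i(I-P_{k_i})-(j-i)P_{k_i}$. Then

$$\|W_i\|_F^2=(j-i)\alpha_i+i\beta_i=(j-i)^2(j+2i)+i^2(3j-2i)=j^3.\tag{12}$$

By the Cauchy–Schwarz inequality,

$$\alpha_i-\alpha_i\mu_i+\beta_i\nu_i=\mathbb E\operatorname{tr}\big[W_i\big(g(X_{k_i})-P_{k_i}\big)\big]\le\varepsilon j^{3/2}.\tag{13}$$

We have $\alpha_j=\beta_0=0$, and all the other $\alpha_i$'s and $\beta_i$'s are positive. So there are positive weights $w_0,\dots,w_j$, with sum $1$, such that $w_{i+1}\beta_{i+1}=w_i\alpha_i$ for $0\le i<j$. Let $\sigma=\sum_{i<j}w_i\alpha_i$. Averaging (13) with these weights and using (11), we obtain
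$$\varepsilon j^{3/2}\ge\sigma+\sum_{i<j}w_i\alpha_i(\nu_{i+1}-\mu_i)\ge\sigma.$$
Averaging (12) with the same weights gives
$$j^3=\sum_{i<j}w_i\alpha_i(j-i)+\sum_{i<j}w_i\alpha_i(i+1)=(j+1)\sigma.$$
Hence $\varepsilon\ge j^{3/2}/(j+1)=c_m$. □

For any $m\ge4$, bordering with zeros as in Theorem 2 shows that the worst-case Frobenius error lies between $c_{4\lfloor m/4\rfloor}$ and $c_m$. It is therefore $\big(1-O(1/m)\big)\sqrt m/2$. We have not determined its exact value for orders $m\ge2$ not divisible by $4$.

## 5. Best approximation for symmetric cones

We begin with cones over unit balls. Let $\|\cdot\|$ be a norm on $\mathbb R^d$, and take

$$V=\mathbb R\times\mathbb R^d,\qquad K=\{(\tau,y):\|y\|\le\tau\},\qquad e=(1,0).\tag{14}$$

Then $\|(\tau,y)\|_e=|\tau|+\|y\|$, and $0\preceq(\tau,y)\preceq e$ means that $|\tau-\frac12|+\|y\|\le\frac12$.

**Proposition 6.** *For every norm on $\mathbb R^d$, the cone in (14) satisfies $\delta(K,e)\le\dfrac{d-1}{2(d+1)}$.*

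*Proof.* By Auerbach's lemma there is a basis $b^1,\dots,b^d$ of vectors of norm one whose coordinate functionals $\lambda_1,\dots,\lambda_d$ have dual norm one. Let $(f,\Omega)$ be admissible, and write $f(x)=(\tau(x),y(x))$. The functions $\tau\pm\lambda_i(y)$ are convex and the vectors $(1,\pm b^i)$ belong to $K$. Hence
$$g=\frac1{d+1}\sum_{i=1}^d\sum_{\eta=\pm1}\big(\tau+\eta\lambda_i(y)\big)(1,\eta b^i)-\frac{d-1}{2(d+1)}e$$
is elementary. The double sum equals $(2d\tau,2y)$, so $g-f=\frac{d-1}{d+1}\big(\tau-\frac12,-y\big)$, and the bound follows. □

For the Euclidean norm, the cone in (14) is the Lorentz cone, which we denote by $L^d$. It attains the bound just proved.

**Proposition 7.** *For $d\ge2$, $\ \delta(L^d,e)=\dfrac{d-1}{2(d+1)}$.*

*Proof.* Only the lower bound remains to be proved. Let $N=2^d$, and for $1\le i\le d$ consider the Clifford generators
$$\Gamma_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes\begin{pmatrix}1&0\\0&1\end{pmatrix}^{\otimes(d-i)}\in S^N.$$
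They have trace zero, they anticommute, and $\Gamma_i^2=I$. Write $\Gamma(y)=\sum_iy_i\Gamma_i$. For each unit vector $v\in\mathbb R^d$, the matrix $R_v=(I+\Gamma(v))/2$ is an orthogonal projection.

Define $T:S^N\to V$ by
$$T(A)=\frac1N\big(\operatorname{tr}[A],\operatorname{tr}[\Gamma_1A],\dots,\operatorname{tr}[\Gamma_dA]\big).$$
Then $T(I)=e$ and $T(R_v)=(1,v)/2$. For $A\succeq0$ and $|v|=1$ we have $\langle(1,v),T(A)\rangle=\frac2N\operatorname{tr}[R_vA]\ge0$, so $T(S^N_+)\subset L^d$. Thus $f(X)=T(XX^t)$ and $\Omega_{N,N}$ form an admissible pair.

Let $v$ be uniform on the unit sphere, let $Q$ be uniform on the orthogonal group of order $N$, and let $\rho\sim B\big((d-1)/2,1\big)$, all three independent. We claim that every elementary $g$ satisfies

$$\mathbb E\big\langle(1,v),g(\sqrt\rho\,R_vQ)\big\rangle\le\mathbb E\big\langle(1,-v),g(R_vQ)\big\rangle.\tag{15}$$

Equality holds for constant $g$ because $\mathbb Ev=0$, and for linear $g$ because $\mathbb EQ=0$. The vectors $(1,u)$ with $|u|=1$ generate $L^d$, so it remains to consider $g(X)=\varphi(X)(1,u)$ with $\varphi$ convex. The function $\bar\varphi(X)=\mathbb E\varphi(XQ)$ is convex and depends only on $XX^t$.

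Let $t=(1+\langle u,v\rangle)/2$. Then $t\sim B\big((d-1)/2,(d-1)/2\big)$ and
$$v=(2t-1)u+2\sqrt{t(1-t)}\,w,$$
where $w$ is uniform on the unit sphere of $u^\perp$ and independent of $t$. Since $\Gamma(w)R_u=R_{-u}\Gamma(w)$, the matrix $Y=\big(\sqrt t\,I+\sqrt{1-t}\,\Gamma(w)\big)R_u$ satisfies

$$YY^t=tR_u+(1-t)R_{-u}+\sqrt{t(1-t)}\,\Gamma(w)=R_v.\tag{16}$$

Define, with the expectation taken over $w$,
$$\chi(\alpha,\beta)=\mathbb E\,\bar\varphi\big((\alpha I+\beta\Gamma(w))R_u\big),\qquad\omega(t)=\chi\big(\sqrt t,\sqrt{1-t}\big).$$
The function $\chi$ is convex and even in $\beta$, hence nondecreasing in $|\beta|$. By (16), the left hand side of (15) equals
$$2\,\mathbb E\big[t\,\chi\big(\sqrt{\rho t},\sqrt{\rho-\rho t}\big)\big]\le2\,\mathbb E\big[t\,\omega(\rho t)\big],$$
and the right hand side equals $2\,\mathbb E[(1-t)\,\omega(t)]$. Proposition 4, with $a=d-1$, $m=2$ and $k=l=1$, now gives (15).

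If $g$ is replaced by $f$, the two sides of (15) become $\mathbb E\rho=(d-1)/(d+1)$ and $0$. Moreover $|\langle(1,\pm v),z\rangle|\le\|z\|_e$ for all $z\in V$. So an elementary $g$ with $\|g-f\|_e\le\varepsilon$ on $\Omega_{N,N}$ must satisfy $2\varepsilon\ge(d-1)/(d+1)$. □

A cone is *symmetric* if it is self-dual for some inner product and its linear automorphisms act transitively on its interior. For such a cone, Proposition 2 shows that $\delta(K,e)$ does not depend on $e$, and we write $\delta(K)$.

We use the classification in Chapters III and V of [3]. Every symmetric cone is linearly isomorphic to a product of irreducible ones. These, with their rank $m$ and Peirce constant $a$, are:

- the half-line ($m=1$, $a=0$);
- the cones $L^d$ with $d\ge2$ ($m=2$, $a=d-1$);
- the cones of squares of Hermitian matrices of order $m\ge3$ over the reals, the complex numbers or the quaternions ($a=1,2,4$), and of order $m=3$ over the octonions ($a=8$).

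The cones in the last item are self-dual for the inner product $\operatorname{Re}\operatorname{tr}[XY]$.

**Theorem 4.** *If $K$ is an irreducible symmetric cone of rank $m$ and Peirce constant $a$, then*

$$\delta(K)=\frac12\min\Big\{1,\frac{(m-1)a}{a+2}\Big\}.\tag{17}$$

*For an arbitrary symmetric cone, $\delta(K)$ is the largest of the values of its irreducible factors. In particular, $\delta(K)<1/2$ if and only if every factor is a half-line, a Lorentz cone or $S^3_+$.*

*Proof.* Formula (17) follows from Proposition 1 for $m=1$, from Proposition 7 for $m=2$, and from Theorem 2 for $a=1$. In the remaining cases $m\ge3$ and $a\ge2$, so by Proposition 1 we only have to prove that $\delta(K)\ge1/2$.

Let $K'$ be the cone of complex positive semidefinite matrices of order three, and let $e'=I$. Taking $a=2$, $m=3$, $s=2$, $k=1$ and $l=2$ in (8), we get $\delta(K')\ge1/2$.

For the other cones, let $e$ be the identity matrix, and let $J$ place a complex Hermitian matrix of order three in the leading block, with zeros elsewhere. The map $J$ is an isometry which sends squares to squares, so $J(K')\subset K$. Let $T$ be its adjoint. Then $TJ=\mathrm{id}$, and $T(K)\subset K'$ by self-duality of both cones. Since $J$ preserves traces, $Te=e'$. Finally, $e-Je'$ is its own square, so $Je'\preceq e$. Proposition 2 gives $\delta(K)\ge\delta(K')\ge1/2$.

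The assertions on products follow from Proposition 3 and (17). □

In every case covered by Theorem 4, the optimal guarantee is achieved by applying one fixed affine transformation of $V$ to the values of $f$, as in (10). Choosing the convex functions in (1) specifically for $f$ brings no gain in the worst case.

For $S^2_+$, Proposition 1 and Theorem 2 also settle the dependence on the number of variables: the worst-case error is $0$ for $n=1$ and $1/6$ for every $n\ge2$. For $m\ge3$ we do not know whether fewer variables than those in Theorem 2 suffice to reach $\delta(S^m_+,I)$.
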